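\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{\mathcal{R}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Time-Varying Link Failures in Multi-hop Control Networks: Exact Detection, and a Min-Cut Stabilization Threshold for Single-Frame Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Multi-hop Control Network (MCN), a SISO plant and its controller exchange data through two acyclic networks whose nodes forward positively weighted sums. We assume a generic frame duration and let the faulty links, which deliver zero, change in every frame and in both networks. If total outages have bounded length, then for any topology, any scheduling and almost all weights the controller can determine exactly which paths delivered their data. After a finite start-up, it does so with bounded delay and with a probing signal proportional to a known bound on the noise. Consequently, end-to-end acknowledgments are not needed for stabilization. When data cross each network within one frame and at most $r$ links per network fail in a frame, we obtain a necessary and sufficient condition. An unstable plant can be stabilized if and only if the minimum cut of the sensing network exceeds $r$ and the minimum cut $\lambda$ of the actuation network satisfies $\mu<2\lambda/r-1$. The number $\mu$ depends only on the plant and on the loop delay. Without delay, it is the product of the moduli of the unstable poles.
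\end{abstract}

\section{Introduction}

Industrial wireless protocols carry measurements and commands over several radio hops, following a periodic schedule. A Multi-hop Control Network (MCN) is a model of the resulting loop that includes the plant, the routes and the schedule \cite{Alur}. In the version studied by D'Innocenzo, Di Benedetto and Serra \cite{DDS,Stab}, data travel along many paths at once and each node forwards a weighted sum of what it receives. The controllability graph $G_\R$ connects the controller to the actuator, and the observability graph $G_\O$ connects the sensor to the controller. A link failure need not open the loop, but it changes the dynamics without the controller being told.

Stabilizability under a fixed and known configuration of failures was characterized in \cite{Stab}. The purpose of \cite{DDS} was to supply the missing step for a topology that varies in time, namely to recognize the current configuration from input and output data. The answer obtained there, by the geometric theory of residual generation \cite{MVW}, is mostly negative. Failures of $G_\R$ cannot be told apart. Failures of $G_\O$ can be isolated only if the routes form a tree whose leaves are measured separately. If both networks may fail there is no solution, and handshaking in $G_\R$ is recommended. The study of a bounded number of failures and of secure paths is suggested as future work.

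We return to the two questions behind that work. Can the controller find out what the networks are doing when failures keep changing? Which plants can then be stabilized? The residual generators of \cite{DDS} are linear and must cope with arbitrary failure signals. We consider the first failure protocol described there, in which a faulty link contributes zero, and we use a nonlinear detector that acts on the input. For positive weights and a generic frame duration we prove the following.

\begin{itemize}
\item Suppose that neither network suffers arbitrarily long total outages, and that a bound on the noise is known. For any topology, any scheduling and almost all weights, the surviving paths of \emph{both} networks can be identified in every frame after a finite start-up, from the single noisy output (Theorem~\ref{thDetect}). No dwell time is required.

\item Under the same outage condition and for the same weights, every loop that can be stabilized with end-to-end acknowledgments can be stabilized without them, and without knowing the noise level (Theorem~\ref{thAck}).

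\item Suppose that data cross each network within one frame, with total loop delay $d$, and that at most $r_\R$ and $r_\O$ links fail per frame. Let $\lambda_\R,\lambda_\O$ be the sizes of the minimum cuts made of non-secure links. Weights and a controller that stabilize a given unstable plant exist if and only if
\begin{equation}\label{eqMain}
\lambda_\O>r_\O \quad\text{and}\quad \mu_d<\frac{2\lambda_\R}{r_\R}-1,
\end{equation}
where $\mu_d$ depends only on the plant and on $d$ (Theorem~\ref{thMain}). If $M$ is the product of the moduli of the unstable poles, then $\mu_0=M$. If there is one unstable pole, then $\mu_d=M^{d+1}$.
\end{itemize}

The two networks play different roles in \eqref{eqMain}: the sensing network only has to stay connected. The zeros of the plant do not appear at all. Linear controllers cannot achieve this in general, since for them the sensing network must also satisfy $M<2\lambda_\O/r_\O-1$ (Proposition~\ref{prLinear}).

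Later work on MCNs treats malicious nodes in the MIMO case \cite{DDSm}. In general networks of linear systems, the detection and isolation of persistent link failures are studied in \cite{RP,Zhang}, and mode detection is combined with stabilization under slow switching in \cite{Eising}. Stabilizability is related to the minimum cut of a fixed linear network in \cite{ParkSahai}, and sufficient conditions under random and malicious losses are given in \cite{CIH}.

Several of our ingredients have precedents. Coefficients that give different sums to different sets of paths are used in network coding tomography \cite{Ho,Sattari}, where the probe is known and is observed directly. Epstein, Shi and Murray \cite{ESM} recover the fate of the packet on one lossy actuation link by constraining the control signal, and theirs is the closest precedent of our detector. Signaling through the plant appears in \cite{SM}, and observability under data losses is studied in \cite{JKH}. For state feedback without delay, $1/M$ is known to be the quadratic stability margin against a time-varying gain \cite{EM,FuXie}. It has a mean-square counterpart \cite{Elia}, and for scalar plants it corresponds to the zero-error control capacity of \cite{RS}. The superposition of strategies in Section~\ref{secStab} is familiar from switched state feedback, see e.g.\ \cite{ADG}. To our knowledge, exact detection under arbitrarily fast failures of both networks, and the condition \eqref{eqMain}, are new.

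\section{Modeling of MCNs with Time-Varying Failures}

Time $k$ is counted in frames. We describe a scheduling by the delays that it induces, since nothing else about it will matter.

\begin{definition}
A MCN consists of the following.
\begin{itemize}
\item A sampled SISO plant $(A,B,C)$ of order $n$.
\item Two acyclic directed graphs $G_\R$, $G_\O$ with disjoint sets of links. Each has a source, a sink and at least one \emph{path}, by which we always mean a path from source to sink.
\item A weight $W(e)>0$ for each link $e$. The weight $W(\rho)$ of a path $\rho$ is the product of the weights of its links.
\item Integers $0\le d(\rho,e)\le d(\rho)\le D$ for each path $\rho$ and each $e\in\rho$. A datum that enters $\rho$ at time $k$ crosses $e$ in frame $k+d(\rho,e)$ and is used at the sink at time $k+d(\rho)$.
\end{itemize}
\end{definition}

Every periodic scheduling of \cite{DDS} induces such integers. We call the scheduling \emph{single-frame} if $d(\rho,e)=0$ always, all paths of $G_\R$ have the same delay $d_\R$, and all paths of $G_\O$ have the same delay $d_\O$. The \emph{loop delay} is then $d=d_\R+d_\O$. With the timing of \cite{DDS}, scheduling the links in topological order gives $d_\R=d_\O=1$. The case $d=0$ describes a frame that starts with the sensing slots, continues with the actuation slots, and applies the command during the remaining fraction of the frame.

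A \emph{failure sequence} $f$ assigns a set $f(k)$ of faulty links to each $k\in\mathbb Z$. A faulty link delivers zero. We say that a path $\rho$ \emph{delivers} at time $k$ if $e\notin f(k-d(\rho)+d(\rho,e))$ for all $e\in\rho$. Let $P_\R(k)$ and $P_\O(k)$ be the sets of paths of the two graphs that deliver at time $k$. The dynamics are
\begin{align}
x(k+1)&=Ax(k)+B\tilde u(k)+w(k),\quad z(k)=Cx(k),\notag\\
\tilde u(k)&=\sum_{\rho\in P_\R(k)}W(\rho)\,u(k-d(\rho)),\label{eqDyn}\\
y(k)&=\sum_{\pi\in P_\O(k)}W(\pi)\,z(k-d(\pi))+v(k).\notag
\end{align}
Failures enter \eqref{eqDyn} only through $P_\R$ and $P_\O$, so these sets are all that a detector can hope to find. The state $\xi(k)$ of the MCN consists of $x(k)$ and of the last $D$ values of $u$ and $z$, and $\xi(0)$ is arbitrary. Norms are Euclidean. The noise is \emph{bounded by} $\nu$ if $\|w(k)\|\le\nu$ and $|v(k)|\le\nu$ for all $k$. The letter $c$ denotes constants that do not depend on time, signals or failures.

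\begin{assumption}\label{asPlant}
$A$ is invertible. For all $q\ge1$, the pair $(A^q,B)$ is controllable, the pair $(C,A^q)$ is observable, and $CA^{q-1}B\neq0$.
\end{assumption}

This assumption is in force throughout. For a minimal continuous-time plant it holds for all but countably many frame durations $T$. Indeed, it suffices to exclude the values for which some $qT$ is a pathological sampling period, and the zeros of the nonzero analytic functions $T\mapsto CA^{q-1}B$.

\begin{definition}
A failure sequence is \emph{$L$-live} if any $L$ consecutive times include one with $P_\R\ne\varnothing$ and one with $P_\O\ne\varnothing$. Given a possibly empty set of \emph{secure} links, $\F(r_\R,r_\O)$ is the family of sequences in which secure links never fail, and at most $r_\R$ links of $G_\R$ and $r_\O$ links of $G_\O$ fail in each frame.
\end{definition}

For either graph, let $\lambda$ be the least number of non-secure links that meet every path, with $\lambda=\infty$ if some path is secure. If $\lambda$ is finite, the max-flow min-cut theorem gives $\lambda$ paths no two of which share a non-secure link.

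\begin{lemma}\label{lemLive}
If $\lambda_\R>r_\R$ and $\lambda_\O>r_\O$, then every sequence in $\F(r_\R,r_\O)$ is $L$-live, with $L=D\max\{r_\R,r_\O\}+1$.

\begin{proof}
A secure path always delivers. If there is none, take $r+1$ paths that share no non-secure link. In $L$ consecutive times they attempt $(r+1)L$ deliveries, which involve at most $L+D$ frames. One link failing in one frame blocks at most one of these deliveries, and $(r+1)L>r(L+D)$.
\end{proof}
\end{lemma}

Let $\tau(k)$ be the largest of $0$ and the numbers $j-d(\pi)$ with $0\le j\le k$ and $\pi\in P_\O(j)$. It is the time of the freshest sample received by the controller.

\begin{definition}
A \emph{controller} computes $u(k)$ from $y(0),\dots,y(k)$ by an arbitrary deterministic rule. A \emph{controller with acknowledgments} may also use $P_\O(j)$ for $0\le j\le k$ and $P_\R(j)$ for $0\le j<\tau(k)$. Either kind \emph{stabilizes} the MCN against a family $\F$ if there are $c$ and $\beta\in(0,1)$ such that
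\begin{equation}\label{eqISS}
\|\xi(k)\|+|u(k)|\le c\beta^k\|\xi(0)\|+c\nu
\end{equation}
for all $k\ge0$, $f\in\F$, $\xi(0)$, $\nu\ge0$ and all noise bounded by $\nu$.
\end{definition}

Acknowledgments in this sense would be available if every datum carried the list of its routes, and if the complete reception log of the actuator were attached to every measurement.

\section{Fault Detection on MCNs}\label{secDetect}

In this section the scheduling is arbitrary. We fix $L\ge1$ and set $N=L+2D$. We first choose weights for which a short piece of the impulse response reveals the delivering paths. We then show how to read that piece from one noisy sample.

\subsection{Design of the weights}

For paths $\pi$ of $G_\O$ and $\rho$ of $G_\R$, and $d(\pi)+d(\rho)<i\le N$, define
$$
g_i(\pi,\rho)=W(\pi)W(\rho)\,CA^{i-d(\pi)-d(\rho)-1}B .
$$

\begin{definition}
The weights are \emph{separating} if:
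\begin{itemize}
\item[(S1)] for each $i\le N$, distinct sets of pairs $(\pi,\rho)$ with $d(\pi)+d(\rho)<i$ have distinct sums of $g_i(\pi,\rho)$;
\item[(S2)] $\sum_{\pi\in Q}W(\pi)a^{-d(\pi)}\ne0$ for every nonempty set $Q$ of paths of $G_\O$ and every eigenvalue $a$ of $A$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemWeights}
Almost all weights are separating. Moreover, let $e_1,e_2,\dots$ be the links and let $W^0\ge0$ be arbitrary. Then the weights $W(e_l)=W^0(e_l)+\alpha^{2^l}$ are separating for all sufficiently small $\alpha>0$.

\begin{proof}
A path is determined by its links. Hence distinct paths, and distinct pairs $(\pi,\rho)$, give distinct square-free monomials in the weights. By Assumption~\ref{asPlant}, (S1) and (S2) therefore ask that finitely many nonzero multi-affine polynomials do not vanish. Such a polynomial remains nonzero and multi-affine after translation by $W^0$. The substitution then sends its monomials to distinct powers of $\alpha$, and gives a nonzero polynomial in $\alpha$.
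\end{proof}
\end{lemma}

In the next two lemmas the weights are separating, $f$ is $L$-live, and the noise is bounded by $\nu$. Define the column vector
$$
\phi(k)=\big(x(k-2N),\,u(k-1),\dots,u(k-2N-D)\big).
$$
Given a row vector $\theta$ of the same size, let $h_i(\theta)$ be the entry that multiplies $u(k-i)$. We call $(h_1(\theta),\dots,h_N(\theta))$ the \emph{signature} of $\theta$.

\begin{lemma}\label{lemSignature}
There is a finite set $\Theta$, independent of $f$, such that for each $k\ge2N+D$ some $\theta(k)\in\Theta$ has the following properties.
\begin{itemize}
\item[(a)] $|y(k)-\theta(k)\phi(k)|\le c\nu$.
\item[(b)] The signature of $\theta(k)$ determines $P_\O(k)$. It also determines $P_\R(j)$ for each $j\ge0$ such that $k$ is the first time with $\tau(k)>j$.
\end{itemize}
For every $j\ge0$, this first time lies in $(j,\,j+L+D]$.

\begin{proof}
Iterating \eqref{eqDyn} from time $k-2N$ gives (a). The row $\theta(k)$ depends only on the delivering paths in a window of fixed length, so it has finitely many possible values. For $i\le N$, the entry $h_i(\theta(k))$ is the sum of $g_i$ over the set $\chi_i$ of pairs $(\pi,\rho)$ such that
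$$
d(\pi)+d(\rho)<i,\quad \pi\in P_\O(k),\quad \rho\in P_\R(k-i+d(\rho)).
$$
By (S1), the signature determines $\chi_1,\dots,\chi_N$.

Let $\pi\in P_\O(k)$ and $k-L-D\le j<k-d(\pi)$. For every $\rho$, the index $i=k-j+d(\rho)$ satisfies $d(\pi)+d(\rho)<i\le N$. Hence
\begin{equation}\label{eqRead}
P_\R(j)=\{\rho:\ (\pi,\rho)\in\chi_{k-j+d(\rho)}\}.
\end{equation}
The range of $j$ contains at least $L$ consecutive times, so one of the sets \eqref{eqRead} is nonempty. Therefore $P_\O(k)$ is exactly the set of paths $\pi$ that occur in some $\chi_i$.

Finally, fix $j\ge0$ and let $k$ be the first time with $\tau(k)>j$. Some path of $G_\O$ delivers at a time in $[j+D+1,\,j+D+L]$, and it carries a sample taken after $j$. Thus $k\le j+L+D$. By minimality of $k$, some $\pi\in P_\O(k)$ has $j<k-d(\pi)$. So $k>j$ and \eqref{eqRead} applies.
\end{proof}
\end{lemma}

\begin{lemma}\label{lemState}
There are an integer $H\ge D$ and a constant $c_1$ with the following property. For $k\ge k_1:=H+D$, let $\zeta(k)$ collect $y(k-H),\dots,y(k-1)$ and $u(k-H-D),\dots,u(k-1)$. Then
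$$
\|x(k)-\Psi(k)\zeta(k)\|\le c_1\nu,\qquad \|\Psi(k)\|\le c_1,
$$
where the matrix $\Psi(k)$ is determined by the sets $P_\R(j),P_\O(j)$ with $k-H\le j<k$.

\begin{proof}
Let $H=D+mL$, and split $[k-H+D,\,k-1]$ into $m$ blocks of length $L$. Color each block by the first position in it with $P_\O\neq\varnothing$, together with the value of $P_\O$ there. The number of colors does not depend on $m$. By van der Waerden's theorem \cite{vdW}, for $m$ large enough every such coloring has $n$ blocks of one color in arithmetic progression. Thus $P_\O$ equals the same nonempty set $Q$ at times $j_0+iq$, $0\le i<n$, for some $q\ge1$.

Solving the plant equation backwards from time $k$ gives
$$
y(j_0+iq)=CA^{iq}\,\Gamma A^{j_0-k}x(k)+\cdots,
$$
where $\Gamma=\sum_{\pi\in Q}W(\pi)A^{-d(\pi)}$. The omitted terms are linear in the noise and in the inputs contained in $\zeta(k)$, with coefficients determined by the stated sets. The matrix $\Gamma$ is invertible by (S2), and $(C,A^q)$ is observable, so these $n$ equations can be solved for $x(k)$. Only finitely many systems of equations arise, which gives a uniform $c_1$.
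\end{proof}
\end{lemma}

\subsection{The detector}

A \emph{detector} is placed between a source of commands and the MCN. At time $k$ it reads $y(k)$, reports its findings, reads a command $\bar u(k)$, and applies $u(k)=\bar u(k)+p(k)$. The commands may depend on its reports.

\begin{theorem}\label{thDetect}
Let a MCN with any scheduling and with separating weights be given. There are constants $k_0,c$ and, for each $\nu>0$, a detector with the following properties. For every initial state, every sequence of commands, every $L$-live failure sequence and all noise bounded by $\nu$:
\begin{itemize}
\item[(a)] at each time $k\ge k_0$ it has correctly reported $P_\O(j)$ for $k_0\le j\le k$ and $P_\R(j)$ for $k_0\le j<\tau(k)$; in particular, $P_\R(j)$ is known by time $j+L+D$;
\item[(b)] $|p(k)|\le c\nu$ for $k\ge k_0$;
\item[(c)] $|p(k)|\le c\,(\nu+\|\xi(0)\|+\max_{j\le k}|\bar u(j)|)$ for $k<k_0$.
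\end{itemize}

\begin{proof}
Set $k_2=k_1+2N$, $k_3=k_2+H$ and $k_0=k_3+2N$. For each $j\ge k_1$ the detector forms, at time $j+N$, an estimate $\hat x(j)$ and an error bound $\varepsilon(j)$, and it never revises them. For $k\ge k_2$, let $\hat\phi(k)$ be $\phi(k)$ with $\hat x(k-2N)$ in place of $x(k-2N)$. By Lemma~\ref{lemSignature} there is $c_2>0$ such that
\begin{equation}\label{eqTol}
|y(k)-\theta(k)\hat\phi(k)|\le\sigma(k):=c_2\big(\varepsilon(k-2N)+\nu\big)
\end{equation}
whenever the bound $\varepsilon(k-2N)$ is valid. At time $k$ the detector performs three steps.

\emph{Decoding.} If $k\ge k_2$, it picks any $\theta\in\Theta$ such that $|y(k)-\theta\hat\phi(k)|\le\sigma(k)$. It reports the sets that Lemma~\ref{lemSignature}(b) associates with the signature of $\theta$.

\emph{Estimation.} Let $j=k-N$. If $k_1\le j<k_3$, it sets $\hat x(j)=0$ and $\varepsilon(j)=c_1(\|\zeta(j)\|+\nu)$. If $j\ge k_3$, it sets $\hat x(j)=\Psi(j)\zeta(j)$ and $\varepsilon(j)=c_1\nu$. The sets needed for $\Psi(j)$ belong to times in $[k_2,\,k-N-1]$, so they have already been reported.

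\emph{Probing.} Consider a pair $\theta,\theta'\in\Theta$ with different signatures, and let $i\le N$ be the least index with $h_i(\theta)\ne h_i(\theta')$. If $k+i\ge k_2$, the detector requires
\begin{equation}\label{eqProbe}
|(\theta-\theta')\hat\phi(k+i)|>2\sigma(k+i).
\end{equation}
This can be enforced at time $k$. The estimate and the error bound in \eqref{eqProbe} refer to time $k+i-2N\le k-N$, so they are available. The future inputs $u(k+1),\dots,u(k+i-1)$ cancel by the choice of $i$, while $u(k)$ has a nonzero coefficient. Let $\Delta>0$ be the least modulus of that coefficient over all pairs, and let $\bar\sigma$ be the largest of the numbers $\sigma(k+i)$ involved. Each pair forbids an interval of values of $u(k)$ of length at most $4\bar\sigma/\Delta$. Hence one of the values
$$
p(k)=5l\bar\sigma/\Delta,\qquad l=0,1,\dots,|\Theta|^2,
$$
meets all the requirements, and the detector takes the first. If there are no requirements, $p(k)=0$.

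We prove by induction on $k$ that all reports and error bounds are correct. Suppose that this holds before time $k$. If $k\ge k_2$, then \eqref{eqTol} holds, so decoding finds some $\theta$, and
$$
|(\theta-\theta(k))\hat\phi(k)|\le2\sigma(k).
$$
If the two signatures first differed at an index $i$, this would contradict the requirement \eqref{eqProbe} enforced at time $k-i$. So the report is correct. The new error bound is then valid by Lemma~\ref{lemState}. This proves (a).

For $k\ge k_0$, every error bound used in probing equals $c_1\nu$, which gives (b). For $k<k_0$, $|p(k)|$ is at most a constant times the sum of $\nu$ and the moduli of the earlier inputs and outputs. Induction over these finitely many steps of \eqref{eqDyn} gives (c).
\end{proof}
\end{theorem}

The reports in (a) cannot come earlier, because $y(0),\dots,y(k)$ do not depend on $P_\R(j)$ for $j\ge\tau(k)$. Some restriction on outages is also unavoidable: if either network is cut forever and the MCN is at rest, the output is zero whatever happens in the other network. By Lemma~\ref{lemLive}, the theorem applies to $\F(r_\R,r_\O)$ whenever neither network can be cut.

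\subsection{Removing the acknowledgments}

\begin{theorem}\label{thAck}
Let a MCN with any scheduling and with separating weights be given, and let $\F$ be a shift-invariant family of $L$-live failure sequences. If a controller with acknowledgments stabilizes the MCN against $\F$, then so does a controller without acknowledgments.

\begin{proof}
Let $\mathcal C$ be the given controller, with rate $\beta$ in \eqref{eqISS}. The new controller works in epochs of $k_1+k_0+J$ frames and uses a parameter $\kappa\in(0,1]$. We choose $J$ and $\kappa$ below, and count time from the start of an epoch.

During the first $k_1$ frames it applies $u=0$ and records $s=\max_{0\le j<k_1}|y(j)|$. By \eqref{eqDyn} and Lemma~\ref{lemState},
\begin{equation}\label{eqScale}
s\le c_3(\|\xi(0)\|+\nu),\qquad \|\xi(k_1)\|\le c(s+\nu).
\end{equation}
Here the past values of $z$ in $\xi(k_1)$ are bounded by solving the plant equation backwards, since $\tilde u(j)=0$ for $D\le j<k_1$.

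The controller then starts the detector of Theorem~\ref{thDetect} with the presumed noise bound $\kappa s$. For $k_0$ frames it supplies the command $0$. For the last $J$ frames it supplies the commands of a fresh copy of $\mathcal C$, which is fed with $y$ and with the reports of the detector.

Suppose first that $s>0$ and $\nu\le\kappa s$. By \eqref{eqScale} and Theorem~\ref{thDetect}(c), the state and the input are at most $cs$ until $\mathcal C$ starts. From then on $\mathcal C$ receives correct acknowledgments, and by (b) the probing acts as additional plant noise of size at most $c\kappa s$. By \eqref{eqISS} there is $c_4$, independent of $J$ and $\kappa$, such that $|u|\le c_4s$ throughout the epoch and the final state has norm at most $c_4(\beta^J+\kappa)s$. Fix $J$ and $\kappa$ so that $c_3c_4(\beta^J+\kappa)\le1/2$.

We add a safeguard that is never triggered in this case. If $s=0$, if a step of the procedure is undefined, or if it proposes $|u|>c_4s$, the controller applies zero for the rest of the epoch.

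In the remaining case $s\le\nu/\kappa$. By \eqref{eqScale} and the safeguard, $\xi(k_1)$ and all the inputs are at most $c\nu$, and hence so is the final state. In both cases,
$$
\|\xi(k_1+k_0+J)\|\le\tfrac12\|\xi(0)\|+c\nu,
$$
and within the epoch all signals are at most $c(\|\xi(0)\|+\nu)$. Iterating over the epochs gives \eqref{eqISS}.
\end{proof}
\end{theorem}

\begin{corollary}
Let the scheduling be arbitrary and $\lambda_\O>r_\O$. For almost all weights, a controller without acknowledgments stabilizes the MCN against $\F(0,r_\O)$.

\begin{proof}
Almost all weights are separating and satisfy $\sum_\rho W(\rho)a^{-d(\rho)}\ne0$ for every eigenvalue $a$ of $A$, the sum being over all paths of $G_\R$. By the Hautus test, the time-invariant system whose state consists of $x$ and the last $D$ inputs is then stabilizable. With acknowledgments, Lemma~\ref{lemState} gives this state up to $c_1\nu$ from time $k_1$ on. Apply a stabilizing state feedback to the estimate, and use Lemma~\ref{lemLive} and Theorem~\ref{thAck}.
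\end{proof}
\end{corollary}

Failures that cannot cut the sensing network thus impose no limit on the instability of the plant. The next section shows that failures of the actuation network do.

\section{Stabilization of MCNs}\label{secStab}

In this section the scheduling is single-frame with loop delay $d$, and the spectral radius $a_{\max}$ of $A$ is at least $1$. Let $M=\prod_i\max\{1,|a_i|\}$, where $a_1,\dots,a_n$ are the eigenvalues of $A$. Each network now acts as a delay and a time-varying gain. We study first how much variation of the gain the plant tolerates, and then how little variation the network can guarantee.

\subsection{The margin of the plant}

A \emph{strategy} of horizon $J$ is a list of row vectors $U_0,\dots,U_{J-1}$ in $\mathbb R^{1\times n}$, where $U_t=0$ for $t<d$ and $U_t$ is a multi-affine function of $b_0,\dots,b_{t-d-1}$ otherwise. It defines matrices
\begin{equation}\label{eqX}
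X_0=I,\qquad X_{t+1}=AX_t+b_tBU_t .
\end{equation}

\begin{definition}
A number $\delta\in[0,1)$ is \emph{tolerable} if some strategy of some horizon $J$ has $\|X_J(b)\|<1$ for all $b\in\{1-\delta,1+\delta\}^J$. We write $1/\mu_d$ for the supremum of the tolerable numbers.
\end{definition}

The number $\mu_d$ depends only on $A$, $B$ and $d$. Since $X_J$ is multi-affine in $b$, the strict bound extends from the vertices to the cube $[1-\delta,1+\delta]^J$, and by continuity to a slightly larger cube. Therefore $\delta\in[0,1)$ is tolerable if and only if $\mu_d\delta<1$.

\begin{lemma}\label{lemMargin}
$\max\{M,\,a_{\max}^{d+1}\}\le\mu_d\le M^{d+1}$.

\begin{proof}
(\textbf{lower bound}) Let $\delta>0$ be tolerable. Every affine function $q:\mathbb R\to\mathbb C$ satisfies $2\delta q(0)=(1+\delta)q(1-\delta)-(1-\delta)q(1+\delta)$, so
\begin{equation}\label{eqAffine}
\max\{|q(1-\delta)|,\,|q(1+\delta)|\}\ge\delta\,|q(0)|.
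\end{equation}
Let $Z$ have orthonormal rows and satisfy $ZA=A_uZ$, where $A_u$ carries the eigenvalues of modulus at least $1$. Then $|\det A_u|=M$. The matrices $Y_t=ZX_tZ^\top$ obey
$$
Y_0=I,\qquad Y_{t+1}=A_uY_t+b_t(ZB)(U_tZ^\top).
$$
The last term has rank at most one. Hence, once $b_0,\dots,b_{t-1}$ are fixed, $\det Y_{t+1}$ is affine in $b_t$. Choosing the $b_t$ successively by \eqref{eqAffine} gives $|\det Y_J|\ge(\delta M)^J$. Since $\|Y_J\|<1$, we get $\delta M<1$.

A strategy can be repeated, by setting $U_{J+t}=U_t(b_J,b_{J+1},\dots)X_J$. This respects the delay because $U_t=0$ for $t<d$. So we may assume that $d+1$ divides $J$. Let $\ell$ be a unit left eigenvector for an eigenvalue $a$ with $|a|=a_{\max}$. Give the gains a common value $b$ on a block $[t,t+d]$. The rows $U_t,\dots,U_{t+d}$ do not depend on $b$. Hence $\ell X_{t+d+1}\ell^*$ is affine in $b$, with value $a^{d+1}\ell X_t\ell^*$ at $b=0$. Applying \eqref{eqAffine} block by block gives $\delta a_{\max}^{d+1}<1$.

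(\textbf{upper bound}) Let $\delta M^{d+1}<1$. In suitable coordinates $A^{d+1}=\mathrm{diag}(A_1,A_2)$, where $A_2$ is Schur stable and the $m\times m$ matrix $A_1$ has all eigenvalues of modulus at least $1$. Let $B_1$ be the corresponding part of $B$. Choose $\beta<1$ so close to $1$ that $\omega:=M^{d+1}\beta^{-m}$ satisfies $\delta\omega\le1$, and put $S=A_1/\beta$.

The Gramian $\sum_{j\ge1}S^{-j}B_1B_1^\top(S^{-j})^\top$ is positive definite by controllability. Change coordinates so that it equals $I$. Then $SS^\top=I+B_1B_1^\top$, and taking determinants gives $\omega^2=1+\|B_1\|^2$. Let $E$ be the orthogonal projection onto the span of $B_1$, and let $F_1=-B_1^\top A_1/\|B_1\|^2$. Then $A_1+bB_1F_1=\beta(I-bE)S$, and
$$
(I-bE)SS^\top(I-bE)=I-E+(1-b)^2\omega^2E\preceq I
$$
whenever $|b-1|\le\delta$. So $\|A_1+bB_1F_1\|\le\beta$. Put $F=[F_1\ \ 0]$. Since $A_2$ is Schur stable, the products of the matrices $A^{d+1}+bBF$ tend to zero uniformly as their length grows.

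Take $U_t=FX_{t-d}$ when $d+1$ divides $t+1$, and $U_t=0$ otherwise. At the former times $X_{t+1}=(A^{d+1}+b_tBF)X_{t-d}$. Hence $\delta$ is tolerable.
\end{proof}
\end{lemma}

In particular $\mu_0=M$ for every plant, and $\mu_d=M^{d+1}$ if at most one pole, counted with multiplicity, has modulus greater than $1$.

\subsection{The gain of the network}

For either graph and a set $K$ of links, let $\gamma(K)$ be the total weight of the paths that avoid $K$. Call $K$ \emph{admissible} if it consists of at most $r$ non-secure links. Put $\Lambda=2\lambda/r-1$, with $\Lambda=\infty$ if $r=0$ or $\lambda=\infty$.

\begin{lemma}\label{lemFlow}
Let $r<\lambda$.
\begin{itemize}
\item[(a)] If $\Lambda<\infty$, then for all positive weights there are $\bar\gamma>0$ and $\delta\in[1/\Lambda,1)$ such that both $\bar\gamma(1+\delta)$ and $\bar\gamma(1-\delta)$ are gains of admissible sets.
\item[(b)] There are weights $W^0\ge0$ and $\bar\gamma>0$ such that $|\gamma(K)/\bar\gamma-1|\le1/\Lambda$ for all admissible $K$.
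\end{itemize}

\begin{proof}
(a) Group the paths according to their first link in a fixed minimum cut. The $r$ heaviest of the $\lambda$ groups carry at least the fraction $r/\lambda$ of the total weight. Their $r$ cut links form an admissible set $K$ with $0<\gamma(K)\le(1-r/\lambda)\gamma(\varnothing)$. Take $\bar\gamma=(\gamma(\varnothing)+\gamma(K))/2$ and
$$
\delta=\frac{\gamma(\varnothing)-\gamma(K)}{\gamma(\varnothing)+\gamma(K)}\ge\frac{r}{2\lambda-r}=\frac1\Lambda .
$$

(b) If $\lambda=\infty$, give weight $1$ to the links of a secure path and $0$ to the others. Otherwise take $\lambda$ paths that share no non-secure link. Let $\varphi(e)$ and $\varphi(o)$ be the fractions of them that pass through a link $e$ and a node $o$. For a link $e$ leaving $o$, set $W^0(e)=\varphi(e)/\varphi(o)$, or $0$ if $\varphi(o)=0$. These are the transition probabilities of a random walk from the source to the sink, and $\gamma(K)$ is the probability that the walk avoids $K$. By induction in topological order, the walk uses $e$ with probability $\varphi(e)$, which is at most $1/\lambda$ if $e$ is not secure. Hence $1-r/\lambda\le\gamma(K)\le1$ for admissible $K$. Take $\bar\gamma=1-r/(2\lambda)$.
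\end{proof}
\end{lemma}

\subsection{The stabilization threshold}

\begin{theorem}\label{thMain}
Let a plant satisfying Assumption~\ref{asPlant} with $a_{\max}\ge1$, two graphs, and a single-frame scheduling with loop delay $d$ be given. The following are equivalent.
\begin{itemize}
\item[(i)] For some positive weights, a controller without acknowledgments stabilizes the MCN against $\F(r_\R,r_\O)$.
\item[(ii)] For some positive weights, a controller with acknowledgments does so.
\item[(iii)] $\lambda_\O>r_\O$ and $\mu_d<\Lambda_\R=2\lambda_\R/r_\R-1$.
\end{itemize}

\begin{proof}
Clearly (i) implies (ii).

(\textbf{necessity}) Assume (ii). We use zero noise and initial states in which the stored values of $u$ and $z$ vanish. By \eqref{eqISS} applied to $\xi(0)=0$, the controller applies zero as long as it has measured only zeros. If either network could be cut permanently, we would therefore have $x(k)=A^kx(0)$, which contradicts \eqref{eqISS}. So $\lambda_\O>r_\O$ and $\lambda_\R>r_\R$. If $\Lambda_\R=\infty$ we are done.

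Otherwise take $\bar\gamma$ and $\delta$ from Lemma~\ref{lemFlow}(a) for $G_\R$, and let $G_\O$ be free of failures. Every sequence $b_t\in\{1-\delta,1+\delta\}$ is realized by a failure sequence in $\F(r_\R,r_\O)$, in the sense that
$$
\tilde u(t)=b_t\,\bar\gamma\,u(t-d_\R).
$$
Run $n$ copies of the closed loop under the same failures, with $x(0)$ equal to the $n$ coordinate vectors. Let $U_t$ be the row of the $n$ values of $\bar\gamma u(t-d_\R)$. These inputs are computed from samples taken up to time $t-d$ and from the sets $P_\R(j)$ with $0\le j<t-d$. Hence $U_t$ vanishes for $t<d$ and otherwise depends only on $b_0,\dots,b_{t-d-1}$. By multi-affine interpolation, the $U_t$ form a strategy. The columns of the matrix $X_J$ in \eqref{eqX} are the plant states of the $n$ copies. By \eqref{eqISS}, $\|X_J\|<1$ at all vertices when $J$ is large. So $\delta$ is tolerable, and $\mu_d<1/\delta\le\Lambda_\R$.

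(\textbf{sufficiency}) Assume (iii). Since $\mu_d\ge1$, we have $\lambda_\R>r_\R$, so all failure sequences in $\F(r_\R,r_\O)$ are $1$-live. Choose a tolerable $\delta>1/\Lambda_\R$ and a strategy for it. Its horizon $J$ exceeds $d$, since $\|A^J\|\ge1$. Start from the weights of Lemma~\ref{lemFlow}(b) on $G_\R$ and from any weights on $G_\O$. Lemma~\ref{lemWeights} gives nearby positive separating weights for which $|\gamma(K)/\bar\gamma-1|\le\delta$ for all admissible sets $K$ of $G_\R$. Thus $\tilde u(t)=b_t\bar\gamma u(t-d_\R)$ with $|b_t-1|\le\delta$. By Theorem~\ref{thAck}, it suffices to find a stabilizing controller with acknowledgments for these weights.

At time $t+d_\O$, such a controller knows the current nonzero gain of $G_\O$, and hence knows $Cx(t)$ up to $c\nu$. It also knows $b_j$ for $0\le j<t$. So it knows the corresponding $\tilde u(j)$, except for the first $d_\R$ values, which are at most $c\|\xi(0)\|$. A Luenberger observer therefore provides, at time $t+d_\O$, an estimate with
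$$
\|\hat x(t)-x(t)\|\le c\beta^t\|\xi(0)\|+c\nu
$$
for some $\beta<1$. For $l\ge0$ and $d\le t<J$, apply
$$
u(lJ+t-d_\R)=\bar\gamma^{-1}U_t(b_{lJ},\dots,b_{lJ+t-d-1})\,\hat x(lJ),
$$
and apply zero at all other times. The right side is available in time, because $lJ+t-d_\R=(lJ+t-d)+d_\O$. By \eqref{eqX}, $x((l+1)J)$ differs from $X_J(b_{lJ},\dots,b_{lJ+J-1})\,x(lJ)$ by at most $c\beta^{lJ}\|\xi(0)\|+c\nu$. The maximum of $\|X_J\|$ over the cube is less than $1$, so \eqref{eqISS} follows.
\end{proof}
\end{theorem}

The proof of $\mu_d<\Lambda_\R$ is unchanged if the sensor transmits the whole state without noise over a perfect network with delay $d_\O$. One noisy scalar, sent over a failing network and without acknowledgments, thus stabilizes the same plants as this ideal sensor. The next result shows that the conclusion fails for linear controllers.

\begin{proposition}\label{prLinear}
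In the setting of Theorem~\ref{thMain}, suppose that for some positive weights a linear controller $u(k)=\sum_{j\le k}F(k,j)y(j)$, whose coefficients do not depend on the failures, stabilizes the MCN against $\F(r_\R,r_\O)$. Then $M<\Lambda_\O=2\lambda_\O/r_\O-1$.

\begin{proof}
By Theorem~\ref{thMain}, $\lambda_\O>r_\O$, and we may assume $\Lambda_\O<\infty$. Apply Lemma~\ref{lemFlow}(a) to $G_\O$, and let $G_\R$ be free of failures. With zero noise and initially empty networks, $y(t+d_\O)=\bar\gamma b_tCx(t)$ and $x(J)=X(b)x(0)$, where $X(b)$ is defined for all $b\in\mathbb R^J$. The gain $b_t$ multiplies a single scalar in a linear system. So, with the other gains fixed, $X(b)$ is a constant matrix plus $b_t$ times a matrix of rank at most one. With $Z$ as in Lemma~\ref{lemMargin}, $\det(ZX(b)Z^\top)$ is therefore multi-affine, and its modulus at $b=0$ is $M^J$. Applying \eqref{eqAffine} to one coordinate at a time gives a vertex of $\{1-\delta,1+\delta\}^J$ where the modulus is at least $(\delta M)^J$. By \eqref{eqISS} this tends to zero, so $M<1/\delta\le\Lambda_\O$.
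\end{proof}
\end{proposition}

Theorem~\ref{thMain} gives an explicit design: compute a maximum flow in $G_\R$, use its splitting ratios as weights, and perturb all weights as in Lemma~\ref{lemWeights}. As an example, take the timing of \cite{DDS} with topologically ordered slots, a generic frame duration $T$, and a continuous-time plant whose only pole in the open right half-plane is a simple pole $s_0$. The loop can be stabilized if and only if $\lambda_\O>r_\O$ and
$$
e^{3s_0T}<2\lambda_\R/r_\R-1 .
$$
With two link-disjoint routes in each network and one failure per network and frame, this reads $3s_0T<\ln3$.

These results say which plants can be stabilized, and give no useful bound on performance. The set $\Theta$, the start-up time and the noise gain in \eqref{eqISS} can be very large. We have no closed form for $\mu_d$ when $d>0$ and there are several unstable poles, only the bounds of Lemma~\ref{lemMargin}. Finally, Section~\ref{secDetect} covers every scheduling, but the threshold is proved only for single-frame scheduling and positive weights.

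\end{document}
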